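# How Much Shorter Random Lags Can Slow Down Asynchronized Iterative Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In 1993 Elsner and Neumann gave a condition under which shortening the time lags of an asynchronized iteration cannot worsen its rate of convergence, and a periodic example in which it does. We study their question for independent random lags bounded by $T$, whose distribution may depend on the block being updated. The blocks are updated cyclically, and the iteration matrix is nonnegative, irreducible, and convergent. If every cyclic class of the matrix lies within one block, shorter lags never worsen the almost sure rate. For every other fixed matrix, the largest factor by which they can increase the asymptotic number of iterations is
$$T\,2^{-\sqrt{8\log_2T}}$$
as $T\to\infty$, up to powers of $\log T$. This order is reached even if no lag is shortened by more than a fraction $1/\log_2T$ of its length. If all lags have the same distribution, the factor is still at least $T^{1/3-o(1)}$, and it has the full order when the matrix is consistently ordered.

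## 1. INTRODUCTION

In [7] Elsner and Neumann asked whether, of two asynchronized iterations with the same nonnegative iteration matrix, the one that always uses the more recent data converges at least as fast. They proved this under a condition on the lags and showed by an example that some condition is needed. Their example depends on exact periodic timing, so one may expect randomness in the lags to restore the comparison. The purpose of this paper is to determine when it does, and by how much the comparison can fail when it does not.

The model is as follows. Let $B$ be an $n\times n$ irreducible nonnegative matrix with $0<\beta:=\rho(B)<1$. Partition $\{1,\dots,n\}$ into $m$ nonempty blocks, let $b(p)$ be the block containing $p$, and let $E_l$ be the coordinate projection onto block $l$. The blocks are taken in cyclic order: $j_i\in\{1,\dots,m\}$ and $j_i\equiv i \pmod m$. Given lags $r_i\in\{1,\dots,T\}$, the errors satisfy
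$$e^{(i)}=(I-E_{j_i})e^{(i-1)}+E_{j_i}Be^{(i-r_i)},\qquad i=1,2,\dots. \tag{1.1}$$
The rate of convergence is $\mathscr R(r)=\sup\limsup_i\|e^{(i)}\|^{1/i}$, the supremum being over the initial vectors. We define the *effective lag* $\tau(r)$ by
$$\mathscr R(r)=\beta^{1/\tau(r)}.$$
Asymptotically, the number of iterations needed to gain one digit is proportional to $\tau(r)$.

Suppose that $s_i\le r_i$ for all $i$. The inequality
$$\tau(s)\le\tau(r) \tag{1.2}$$
was proved for constant lags by Elsner, Neumann, and Vemmer [8]. It was extended in [7, Theorem 3] to lags with $s_i-r_k\le i-k$ for all $i\ge k$. The counterexample in [7] has $\tau(s)/\tau(r)=3/2$, and [7, Theorem 4] gives the general bound
$$\tau(r)\le T+m-1. \tag{1.3}$$
For related comparisons and bounds see Bertsekas and Tsitsiklis [2] and Feyzmahdavian and Johansson [9]. Probabilistic analyses such as [4, 11] bound the error of a single process. We know of no earlier comparison of the almost sure rates of two processes with random lags.

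We call a random lag sequence *independent* if the $r_i$ are independent and the distribution of $r_i$ depends only on $j_i$. We call it *homogeneous* if, in addition, this distribution is the same for all blocks. The lags are not required to arise from a fixed pool of processors. Put $\mu(r)=\max_i\mathbb E r_i$. Write $s\preceq r$ if the two sequences can be realized on one probability space with $s_i\le r_i$ for all $i$.

For independent lags $\tau(r)$ is almost surely constant (Lemma 1). Our subject is the *worst slowdown*
$$\Lambda(B,T)=\sup\{\tau(s)/\tau(r):\ s\preceq r,\text{ both independent and bounded by }T\}.$$
The same supremum over homogeneous sequences is denoted by $\Lambda_0(B,T)$.

The answer depends on the cyclic classes (sets of imprimitivity) of $B$. Call $B$ *branched* if some cyclic class meets more than one block, and *unbranched* otherwise. A primitive matrix has one cyclic class, so it is branched whenever $m\ge2$. Following Young [14], call $B$ *consistently ordered* if its diagonal blocks vanish and there are integers $\omega_1,\dots,\omega_m$ with $\omega_{l'}-\omega_l=\operatorname{sign}(l'-l)$ whenever the block $B_{ll'}$ is nonzero. Block tridiagonal matrices with zero diagonal blocks are examples.

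Logarithms are to base 2, and $c,C$ denote positive constants depending only on $B$ and its partition. We prove that $\Lambda(B,T)=1$ if $B$ is unbranched. If $B$ is branched, then for all large $T$
$$\frac{c}{(\log T)^{14}}\;T\,2^{-\sqrt{8\log T}}\ \le\ \Lambda(B,T)\ \le\ C\sqrt{\log T}\;\,T\,2^{-\sqrt{8\log T}}. \tag{1.4}$$
For branched $B$ we also prove that $\Lambda_0(B,T)\ge T^{1/3-o(1)}$, and that $\Lambda_0$ satisfies (1.4) if $B$ is consistently ordered.

As an example, take the Jacobi matrix
$$B=\frac12\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},$$
whose cyclic classes are $\{1,3\}$ and $\{2\}$. With these two sets as blocks, (1.2) holds for all independent lags $s\preceq r$. With the blocks $\{1\},\{2\},\{3\}$, there are homogeneous lags for which shortening each lag by less than one percent multiplies the effective lag by $T^{1-o(1)}$. The expected errors do not reveal this, for they always satisfy the comparison (see the remark after Theorem 1).

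The lags define a random digraph on the time axis, and the rate is governed by the paths which go far back in few steps. This digraph resembles critical long-range percolation. Distances in that model were studied by Coppersmith, Gamarnik, and Sviridenko [5], by Ding and Sly [6], and by Bäumler [1], who showed that the distance exponent is of the order of the reciprocal logarithm of the edge intensity. We borrow two ideas from that subject. One is to build short paths by a binary hierarchy of long edges, as in [5] and Biskup [3]. The other is to bound the volume of a ball by cutting paths at a long edge, as in Trapman [12]. Our digraph has bounded outdegree and an arbitrary lag distribution, and we prove all the estimates that we need.

In Section 2 we settle the unbranched case and construct the examples. The shorter lags will let paths spread out and find rare long lags. The longer lags are obtained by a slight rounding, which confines each path to a sparse set of times. In Section 3 we refine (1.3) for independent lags and deduce the upper bound in (1.4). For background on nonnegative matrices see Varga [13].

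## 2. MAIN RESULTS

We extend each independent lag sequence to all $i\in\mathbb Z$. Let $x$ be a positive Perron vector of $B$. Let $P$ be the stochastic matrix with entries $P_{pq}=B_{pq}x_q/(\beta x_p)$, and let $\pi$ be its stationary distribution. Every solution of (1.1) is dominated in absolute value by a multiple of the solution with $e^{(i)}=x$ for all $i\le0$, so we consider only that solution.

A *walk* is a sequence $p_0,p_1,\dots$ with $B_{p_kp_{k+1}}>0$, and its *itinerary* is $b(p_0),b(p_1),\dots$. Let $[i]_l$ be the largest $i'\le i$ with $j_{i'}=l$. If $b(p_0)=j_i$, the *trace* of the walk from time $i$ is given by
$$i_0=i,\qquad i_{k+1}=[\,i_k-r_{i_k}]_{b(p_{k+1})}.$$
It depends on the walk only through its itinerary. Each step of a trace has length between $1$ and $T+m-1$.

Put $N=\min\{k:i_k\le0\}$. Induction on $i$ in (1.1) gives
$$e^{(i)}_p/x_p=\mathsf M_p\,\beta^{N}\qquad\text{if }b(p)=j_i, \tag{2.1}$$
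where $\mathsf M_p$ denotes the average over the Markov chain $P$ started at $p$, with the lags held fixed. Let $L_i(k)$ be the largest value of $i-i_k$ over all traces from $i$. Its distribution depends on $i$ only through $j_i$.

**LEMMA 1.** *For independent lags, $\tau(r)$ is almost surely constant. Moreover, for $v>0$:*

(i) *If $\mathbb P(L_i(k)\le vk)\to1$ as $k\to\infty$ for every $i$, then $\tau(r)\le v$.*

(ii) *If $\mathbb P(L_0(k)\ge vk)\to1$ as $k\to\infty$, then $\tau(r)\ge cv$.*

*Proof.* Let $U_i$ be the largest of the numbers $e_p^{(i')}/x_p$ with $i-T<i'\le i$. Equivalently, $U_i$ is the largest of the quantities (2.1) at the times $i-T-m+2,\dots,i$.

Write (1.1) as a first order recursion in $\mathbb R^{nT}$, as in [7]. In the maximum norm weighted by $(x,\dots,x)$, each transition matrix has norm at most one, and $U_i$ is the norm of the product of the first $i$ of them. The products over successive groups of $m$ steps are independent and identically distributed. The theorem of Furstenberg and Kesten [10] states that the $k$th root of the norm of a product of $k$ such bounded matrices converges almost surely to a constant. Hence $U_i^{1/i}$ converges almost surely to a constant, which is $\mathscr R(r)$.

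For (i), put $k=\lfloor(i-T-m)/v\rfloor$. With probability tending to one, all traces that enter $U_i$ have $N>k$, and then $U_i\le\beta^k$.

For (ii), let $m$ divide $i$ and put $k=\lceil i/v\rceil$. With probability tending to one, some trace from $i$ has $N\le k$. Then $U_i\ge(\beta P_{\min})^k$, where $P_{\min}$ is the least positive entry of $P$. Thus (ii) holds with $c=\log\beta/\log(\beta P_{\min})$. ∎

The mean length of a step is
$$\gamma(r)=\sum_{p,q}\pi_pP_{pq}\gamma_{pq},\qquad\text{where }\ \gamma_{pq}=\mathbb E\big(i-[i-r_i]_{b(q)}\big)\ \text{ for } j_i=b(p).$$

**LEMMA 2.** *For independent lags, $\tau(r)\ge\gamma(r)\ge(\min_p\pi_p)\,\mu(r)$. For homogeneous lags, $\gamma(r)\ge\mu(r)$. If $B$ is unbranched, then $\tau(r)=\gamma(r)$.*

*Proof.* The lower bounds on $\gamma(r)$ follow from $\gamma_{pq}\ge\mathbb Er_i$.

Choose the walk according to $P$, independently of the lags. Each lag on its trace is read at a time earlier than all those read before. Hence, given the walk, the steps $i_k-i_{k+1}$ are independent and bounded, with means $\gamma_{p_kp_{k+1}}$. The law of large numbers and the ergodic theorem for $P$ give $(i-i_k)/k\to\gamma(r)$.

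It follows that $N/i\to1/\gamma(r)$ in probability as $i\to\infty$. The convergence also holds in mean, because $N\le i$. Therefore $\mathsf M_pN/i\to1/\gamma(r)$ in probability. By Jensen's inequality $\mathsf M_p\beta^N\ge\beta^{\mathsf M_pN}$, and so $\tau(r)\ge\gamma(r)$.

If $B$ is unbranched, all walks from $p$ have the same itinerary. Then $N$ does not depend on the walk, and equality holds. ∎

Since $s\preceq r$ implies $\gamma(s)\le\gamma(r)$, we obtain the positive half of our answer.

**THEOREM 1.** *If $B$ is unbranched, then $\Lambda(B,T)=1$ for all $T$.*

REMARK. For the expected errors, the monotonicity argument of [7] applies to every $B$. The vectors $f^{(i)}=\mathbb Ee^{(i)}$ satisfy
$$f^{(i)}=(I-E_{j_i})f^{(i-1)}+E_{j_i}B\sum_t\mathbb P(r_i=t)f^{(i-t)}.$$
By induction $f^{(i)}\le f^{(i-1)}$. For $i\le m$ use $Bx\le x$, and for $i>m$ compare with the same formula at time $i-m$. The sum over $t$ therefore cannot increase when $r$ is replaced by $s\preceq r$. A second induction shows that the expected error for $s$ is at most that for $r$, in every component and at every time.

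We now construct lags with a small mean and a large effective lag. Until the end of the proof of Theorem 4, $B$ is branched and $T$ is sufficiently large in terms of $B$ and its partition.

For large $k$, the support of each row of $B^k$ is an entire cyclic class, and the classes occur in rotation as $k$ increases. Hence there is an integer $g$ such that from every index there are two walks of length $g$ with different itineraries. By concatenation, from every index there are $2^a$ walks of length $ga$ with distinct itineraries.

Put $\ell=\lceil\log T\rceil$ and $\delta=\ell^{-2}$. Let $M$ be any integer with $\ell^6\le M\le T^{1/3}$. Define
$$D=M^2\ell^{13},\qquad k_0=g\ell,\qquad \nu_0=M^2\ell^8,\qquad W_0=3Dk_0,$$
and, for $h\ge1$,
$$k_h=2k_{h-1}+1,\qquad \nu_h=(1-\delta)M\nu_{h-1},\qquad W_h=(1+\delta)(M+2)W_{h-1}.$$
Let $T_*=\lfloor T/m\rfloor-1-D$, which exceeds $W_0$, and let $H$ be the largest integer with $W_H\le T_*$. Then $M^H\le T$, so $H+1\le\ell$ and
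$$K:=k_H+1=2^H(k_0+1)\le2g\ell\,T^{1/\log M}. \tag{2.2}$$

Put $\theta_h=M\ell^4/\nu_{h-1}$ for $1\le h\le H+1$. For $h\le\ell$ we have $W_h/\nu_h\le2W_0/\nu_0=6g\ell^6$. Also $W_h\le2MW_{h-1}$. Consequently
$$\theta:=\sum_{h=1}^{H+1}\theta_h\le\frac{2}{M\ell^4},\qquad \sum_{h=1}^{H+1}\theta_hW_h\le12gM^2\ell^{11}. \tag{2.3}$$

Give each time $i$, independently, a *level* and an integer $d_i$ as follows:

- With probability $1-\theta$ the level is $0$, and $d_i$ is uniform on $\{D,\dots,2D-1\}$.
- For $1\le h\le H$, with probability $\theta_h$ the level is $h$, and $d_i$ is uniform on the integers in $[D,W_h]$.
- With probability $\theta_{H+1}$ the level is $H+1$, and $d_i=T_*$.

Thus $D\le d_i\le T_*$ always, and $d_i\le W_h$ at level $h$. We use one of the two lag sequences
$$\text{(a)}\quad s_i=j_i+md_i,\qquad\qquad\text{(b)}\quad s_i=1+md_i. \tag{2.4}$$
Both are independent and bounded by $T$, and (b) is homogeneous.

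Call $\sigma(i)=(i-j_i)/m$ the *sweep* of time $i$. In case (a), a step of a trace from $i$ lowers the sweep by $d_i+1$. In case (b), it lowers the sweep by $d_i$ if it leads to a block $l<j_i$, and by $d_i+1$ otherwise.

A *state* is a pair $(i,p)$ with $b(p)=j_i$. A step leads from it to any state $([i-s_i]_{b(q)},q)$ with $B_{pq}>0$. Relative to a starting state $(i,p)$, the *depth* of a time $i'\le i$ is $\sigma(i)-\sigma(i')$. To *inspect* a time is to read its level and its value of $d$. Conditionally on the outcome of any sequence of inspections, the data at the uninspected times remain independent, with their original distribution.

**LEMMA 3.** *For $0\le h\le H$ and every starting state $(i,p)$ there is a procedure, called a search of order $h$, with the following properties.*

(i) *It inspects only times $i'\le i$ of depth less than $W_h$, and it begins with a search of order $0$ from $(i,p)$.*

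(ii) *It either fails or returns at least $\nu_h$ states, each reachable from $(i,p)$ in at most $k_h$ steps. Their times are distinct, uninspected, and of depth less than $W_h$.*

(iii) *The initial search of order $0$ fails with probability at most $\delta/4$. The probability that it succeeds but the search of order $h$ fails is at most $h(M+1)e^{-\ell^2/4}$, which is at most $1/(2T)$.*

*Proof.* Let $h=0$. Since $2\nu_0\le2^\ell$, we can choose $2\nu_0$ walks of length $k_0$ from $p$ with distinct itineraries. The initial segments of these itineraries form a tree with $2\nu_0$ leaves and at most $3\nu_0k_0$ nodes.

Assign the time $i$ to the root. Process, one by one, the internal nodes which have been assigned a time. To process a node, inspect its time and compute the times to which one step leads for its children. These are distinct, because the children belong to different blocks. If the inspected level is $0$ and none of these times has been assigned before, assign them to the children. Otherwise abandon all descendants of the node.

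No time is assigned twice. So the time of a node is uninspected until the node is processed, and the times of the leaves are never inspected. Different values of $d$ place the children in disjoint intervals of $m$ consecutive times, so each previously assigned time excludes at most one value of $d$. The conditional probability of abandonment at a node is therefore at most $\theta+3\nu_0k_0/D$.

Each leaf has $k_0$ ancestors. By Markov's inequality, the probability that more than half of the leaves receive no time is at most
$$2k_0\left(\theta+\frac{3\nu_0k_0}{D}\right)\le\frac{4g}{M\ell^3}+\frac{6g^2}{\ell^3}\le\frac\delta4 .$$
In that event the search fails. Otherwise it returns the final states of the walks whose leaves have received a time. All assigned times have depth at most $2Dk_0<W_0$.

Now let $h\ge1$ and write $W=W_{h-1}$. The search has three stages, and it fails if any stage fails.

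First, run a search of order $h-1$ from $(i,p)$.

Second, inspect the times of the returned states, and take one step from each, to an index $q$ chosen in advance. We require that each of the $M$ intervals of depths
$$I_u=\big[u(1+\delta)W,\ u(1+\delta)W+\delta W\big),\qquad u=2,\dots,M+1,$$
be reached by at least one of these steps. A returned state has depth less than $W$. Hence at least $\delta W-1\ge\delta W/2$ values of $d$ lead from it into $I_u$, and all of them lie in $[D,W_h]$. Each returned state therefore reaches $I_u$ with probability at least
$$\theta_h\frac{\delta W}{2W_h}\ge\frac{\theta_h\delta}{4M},$$
independently of the others. The second stage fails with probability at most
$$M\exp\left(-\frac{\nu_{h-1}\theta_h\delta}{4M}\right)=Me^{-\ell^2/4}.$$

Third, for each $u$ run a search of order $h-1$ from one state reached in $I_u$. The $u$th search involves only depths in $[u(1+\delta)W,(u+1)(1+\delta)W)$. These ranges are disjoint, lie below $W_h$, and contain no time inspected in the first two stages. So the $M$ searches are conditionally independent. By induction each fails with probability at most $\delta/4+1/(2T)\le\delta/2$. We require at least $(1-\delta)M$ of them to succeed. By Hoeffding's inequality, this requirement fails with probability at most $e^{-M\delta^2/2}\le e^{-\ell^2/2}$.

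Return all the states returned in the third stage. There are at least $(1-\delta)M\nu_{h-1}=\nu_h$ of them, each reachable in at most $2k_{h-1}+1$ steps. This proves (i) and (ii), and adding the failure probabilities proves (iii). ∎

**THEOREM 2.** *Let $B$ be branched, let $T$ be large, and let $\ell^6\le M\le T^{1/3}$. Both sequences in (2.4) satisfy*
$$\mu(s)\le4mM^2\ell^{13}\qquad\text{and}\qquad\tau(s)\ge\frac c\ell\,T^{1-1/\log M}.$$

*Proof.* By (2.3), $\mathbb Ed_i\le2D+12gM^2\ell^{11}\le3D$. This gives the first inequality.

For the second we build a trace from time $0$ by successive *attempts*. An attempt starts at a state whose time is earlier than all times inspected so far. It runs a search of order $H$ and inspects the times of the returned states. If one of them has level $H+1$, the attempt succeeds, and we extend the trace to that state and one step beyond it. This takes at most $K$ steps, reaches depth at least $T_*\ge W_H$, and goes back in time by at least $mT_*\ge T/2$.

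Given that the search succeeds, the probability of finding no time of level $H+1$ is at most $\exp(-\nu_H\theta_{H+1})\le1/(2T)$.

An attempt can fail in two ways. If its initial search of order $0$ fails, we extend the trace arbitrarily until its depth is at least $W_0$. This takes at most $3k_0$ steps, because every $d_i\ge D$. All other failures together have probability at most $1/T$. After such a failure we extend the trace arbitrarily until its depth is at least $W_H$, which takes at most $T$ steps. In every case the trace ends at a time earlier than all inspected times, and the next attempt can begin.

Conditionally on the past, an attempt thus succeeds with probability at least $3/4$. Its number of steps is bounded and has conditional mean at most $K+3k_0+1\le5K$. Apply the strong law of large numbers for bounded martingale differences. Almost surely, for all large $a$, the first $a$ attempts take at most $6Ka$ steps and include at least $a/2$ successes. Hence almost surely $L_0(k)\ge kT/(25K)$ for all large $k$. The result follows from Lemma 1(ii) and (2.2). ∎

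We now lengthen these lags slightly, in such a way that the effective lag falls to the order of the mean lag.

**THEOREM 3.** *Let $B$ be branched and let $T$ be large. There are independent lag sequences $s$ and $r$, bounded by $T$, such that*
$$s_i\le r_i\le\Big(1+\frac1{\log T}\Big)s_i\qquad\text{for all }i$$
*and*
$$\frac{\tau(s)}{\tau(r)}\ge\frac{c}{(\log T)^{14}}\;T\,2^{-\sqrt{8\log T}}.$$
*If $B$ is also consistently ordered, then $s$ and $r$ can be taken homogeneous.*

*Proof.* For general $B$ use (2.4a), and put
$$\eta(i)=\sigma(i),\qquad a(d)=d+1.$$
For consistently ordered $B$ use (2.4b), and put
$$\eta(i)=2\sigma(i)+\omega_{j_i},\qquad a(d)=2d+1.$$
In both cases *every step of a trace from $i$ lowers $\eta$ by exactly $a(d_i)$*. This is clear in the first case. In the second, a step to a lower block lowers $\sigma$ by $d_i$ and lowers $\omega$ by one. A step to a higher block lowers $\sigma$ by $d_i+1$ and raises $\omega$ by one. There are no steps within a block. Note also that at most $m$ times share any given value of $\eta$.

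Let $Q$ be the largest odd integer not exceeding $M^2\ell^{12}=D/\ell$. Let $d_i'$ be the least integer $d'\ge d_i$ for which $Q$ divides $a(d')$, so that $d_i'<d_i+Q$. Define $r_i$ by the same formula as $s_i$, with $d_i'$ in place of $d_i$. Then
$$r_i\le m(1+T_*+D)\le T,\qquad 0\le r_i-s_i\le mD/\ell\le s_i/\log T.$$

We estimate $\tau(r)$. Put $Y_i=a(d_i')$ if time $i$ has positive level, and $Y_i=0$ otherwise. The $Y_i$ are independent and identically distributed. Since $a(d_i')\le4d_i$, (2.3) gives
$$\mathbb EY_i\le48gM^2\ell^{11}\le\frac{Q}{4m}.$$

Fix $i$. With the lags $r$, every step lowers $\eta$ by a multiple of $Q$. A trace from $i$ which lowers $\eta$ by a total of $y$ therefore stays in the set
$$S_y=\{i':\ \eta(i)-y\le\eta(i')\le\eta(i),\ \ \eta(i')\equiv\eta(i)\ (\mathrm{mod}\ Q)\}.$$
These sets are nonrandom and nested, and $|S_y|\le m(y/Q+1)$. By the strong law of large numbers, there is almost surely a $y_0$ such that $\sum_{i'\in S_y}Y_{i'}\le y/2$ for all $y\ge y_0$.

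A trace visits each time at most once, and a step from a time of level $0$ lowers $\eta$ by at most $8D$. So if $k$ steps lower $\eta$ by $y\ge y_0$, then $y\le8Dk+y/2$, that is, $y\le16Dk$. The time covered by these steps is at most $my+C$. Thus almost surely $L_i(k)\le17mDk$ for all large $k$, and Lemma 1(i) gives
$$\tau(r)\le17mM^2\ell^{13}.$$

Together with Theorem 2 this yields
$$\frac{\tau(s)}{\tau(r)}\ge\frac{c\,T}{\ell^{14}M^2\,T^{1/\log M}}.$$
Choose
$$M=2^{\lceil\sqrt{(\log T)/2}\,\rceil}, \tag{2.5}$$
which lies in the permitted range for large $T$. Then $T^{1/\log M}\le2^{\sqrt{2\log T}}$ and $M^2\le4\cdot2^{\sqrt{2\log T}}$, and the theorem follows. ∎

For homogeneous lags, consistent ordering was needed only to obtain the function $\eta$. A coarser rounding works for every branched matrix.

**THEOREM 4.** *If $B$ is branched, then $\Lambda_0(B,T)\ge T^{1/3-o(1)}$ as $T\to\infty$.*

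*Proof.* Take $s$ from (2.4b), with $M$ as in (2.5). By Theorem 2, $\mu(s)=T^{o(1)}$ and $\tau(s)\ge T^{1-o(1)}$. Let $F=\lceil T^{2/3}\rceil$. Put $r_i=F$ if $s_i\le F$, and $r_i=T$ otherwise. Then $r$ is homogeneous, $s\preceq r$, and
$$0<\varepsilon:=\mathbb P(r_i=T)\le\mu(s)/F.$$

Consider a trace for $r$ from a fixed time, with $k$ steps, at least $j\ge1$ of which use the lag $T$. Let $z_1>\dots>z_j$ be the times from which the first $j$ of these steps start. Suppose that the $h$th of them is preceded by a run of $a_h-1$ steps with lag $F$. Then $a_h\ge1$ and $\sum a_h\le k$. Such a run has at most $ma_h$ possible lengths, and a step with lag $T$ has at most $m$. The number of possible tuples $(z_1,\dots,z_j)$ is therefore at most
$$m^{2j}\sum_{a_1+\dots+a_j\le k}a_1\cdots a_j=m^{2j}\binom{k+j}{2j}\le\left(\frac{emk}{j}\right)^{2j}.$$

All times of a given tuple have lag $T$ with probability $\varepsilon^j$. For $j=\lceil2emk\sqrt\varepsilon\,\rceil$, the probability that such a trace exists is thus at most $4^{-j}$, which tends to zero as $k\to\infty$. By Lemma 1(i),
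$$\tau(r)\le F+m+2em\sqrt\varepsilon\,(T+m)\le T^{2/3+o(1)}.\qquad∎$$

**COROLLARY 1.** *The following are equivalent.*

(i) *The comparison (1.2) holds for all bounded independent lags $s\preceq r$.*

(ii) *It holds for all bounded homogeneous lags $s\preceq r$.*

(iii) *Every cyclic class of $B$ lies within one block.*

## 3. AN UPPER BOUND ON THE SLOWDOWN

By Theorem 2, the largest lag in (1.3) cannot be replaced by a multiple of the mean lag. In this section we show that a small mean nevertheless lowers the exponent of $T$, by an amount which matches Theorem 3. The matrix $B$ may be branched or unbranched.

Let $r$ be an independent lag sequence. Put $A=m(\mu(r)+m)$, and let $\alpha$ be the least integer $\alpha\ge2$ such that
$$4^\alpha\ge2^{16}A\alpha. \tag{3.1}$$
Consider the digraph on $\mathbb Z$ with the arcs $y\to y-r_y-a$, $0\le a<m$. Every trace is a path in it. By Markov's inequality, for $t>0$ the expected number of arcs of length greater than $t$ leaving a given vertex is at most $A/t$. Let $J_{y,k}(t)$ be the largest number of arcs of length greater than $t$ on a path from $y$ with at most $k$ vertices.

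**LEMMA 4.** *For all $y$, all $t>0$, and all integers $k\ge2$ and $j\ge1$,*
$$\mathbb P\big(J_{y,k}(t)\ge j\big)\le\left(\frac{4k\,t^{-1/\alpha}}{j}\right)^{\alpha j}. \tag{3.2}$$

*Proof.* Let $\Delta(y,z)$ be the least number of vertices on a path from $y$ to $z$, so that $\Delta(y,y)=1$. It is determined by the lags at the times in $(z,y]$. We prove (3.2) by induction on $k$, together with
$$\mathbb E\,\#\{z:\Delta(y,z)\le k\}\le k^\alpha\qquad\text{for all }y. \tag{3.3}$$
For $k=1$, (3.3) is trivial. Let $k\ge2$ and assume (3.3) for all smaller values.

Put $y_1=y$. Let $Z_j(t)$ count the tuples $(z_1,y_2,z_2,\dots,y_j,z_j)$ such that

- $z_h\to y_{h+1}$ is an arc of length greater than $t$ for each $h<j$;
- each $\Delta(y_h,z_h)$ is at most $k-1$, and $\sum_h\Delta(y_h,z_h)\le k$.

For a fixed tuple, the distances $\Delta(y_h,z_h)$ and the lags at $z_1,\dots,z_j$ depend on disjoint sets of times. They are therefore independent.

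By the induction hypothesis, for every $y'$ and every nonnegative nonincreasing function $\phi$,
$$\sum_{a=1}^{k-1}\phi(a)\sum_z\mathbb P\big(\Delta(y',z)=a\big)\le\int_0^\infty\phi(u)\,d(u^\alpha).$$
Indeed, the measure on the left gives each interval $[0,u]$ a mass of at most $u^\alpha$. We sum over $z_j,y_j,z_{j-1},\dots,z_1$ in this order, using this inequality for each $z_h$ and the bound $A/t$ for each $y_h$. The result is
$$\mathbb EZ_j(t)\le\Big(\frac At\Big)^{j-1}\int_{u_1+\dots+u_j\le k}d(u_1^\alpha)\cdots d(u_j^\alpha)=\Big(\frac At\Big)^{j-1}\frac{(\alpha!)^j\,k^{\alpha j}}{(\alpha j)!}.$$
Since $\alpha!\le e\sqrt\alpha\,(\alpha/e)^\alpha$ and $(\alpha j)!\ge(\alpha j/e)^{\alpha j}$, we obtain
$$\mathbb EZ_j(t)\le\Big(\frac At\Big)^{j-1}\Big(e\sqrt\alpha\,(k/j)^\alpha\Big)^j. \tag{3.4}$$

If $J_{y,k}(t)\ge j$, cut a corresponding path at its first $j$ arcs of length greater than $t$. This produces a tuple counted by $Z_j(t)$, with a further such arc leaving $z_j$. Hence
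$$\mathbb P\big(J_{y,k}(t)\ge j\big)\le(A/t)\,\mathbb EZ_j(t).$$
As $Ae\sqrt\alpha\le4^\alpha$, (3.2) follows from (3.4).

It remains to prove (3.3) for this $k$. With $w=4kt^{-1/\alpha}$, (3.2) gives
$$\mathbb EJ_{y,k}(t)\le\sum_{j\ge1}\min\{1,(w/j)^2\}\le2w=8kt^{-1/\alpha}.$$
Put $t_0=k^\alpha/4096$. A path from $y$ with at most $k$ vertices and no arc longer than $t_0$ has total length at most $\int_0^{t_0}J_{y,k}(t)\,dt$. Since $\alpha\ge2$, the mean of this integral is at most
$$16k\,t_0^{1-1/\alpha}\le\frac{16k^\alpha}{\sqrt{4096}}=\frac{k^\alpha}4.$$
The expected number of endpoints of such paths is therefore at most $1+k^\alpha/4\le k^\alpha/2$.

Every other $z$ with $\Delta(y,z)\le k$ is the last entry of a tuple counted by $Z_2(t_0)$. By (3.4) and (3.1),
$$\mathbb EZ_2(t_0)\le4096\,e^2A\alpha\,4^{-\alpha}k^\alpha\le k^\alpha/2.$$
This proves (3.3) and completes the induction. ∎

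**THEOREM 5.** *For independent lags $r$ bounded by $T$, with $\alpha$ as in (3.1),*
$$\tau(r)\le17\,(T+m-1)^{1-1/\alpha}.$$

*Proof.* Put $T'=T+m-1$ and fix $y$. By (3.2), with probability tending to one as $k\to\infty$, we have $J_{y,k}(t)\le8kt^{-1/\alpha}$ for $t=1,\dots,T'-1$. In that event every path from $y$ with $k$ vertices has length at most
$$k+\sum_{t=1}^{T'-1}J_{y,k}(t)\le k+16k\,T'^{\,1-1/\alpha}\le17k\,T'^{\,1-1/\alpha}.$$
Hence Lemma 1(i) applies with every $v>17\,T'^{\,1-1/\alpha}$. ∎

**THEOREM 6.** *For all $T\ge2$,*
$$\Lambda_0(B,T)\le\Lambda(B,T)\le C\sqrt{\log T}\;\,T\,2^{-\sqrt{8\log T}}.$$
*For $\Lambda_0$ the constant can be chosen to depend only on $m$.*

*Proof.* Let $s\preceq r$, and let $\alpha$ be defined by (3.1) for the sequence $s$. Clearly $\alpha\ge3$, so minimality gives
$$4^\alpha/\alpha\le2^{18}m(\mu(s)+m)\le2^{19}m^2\mu(s).$$
By Lemma 2 and $\mu(s)\le\mu(r)$, it follows that $\tau(r)\ge c\,4^\alpha/\alpha$. For homogeneous lags this $c$ depends only on $m$. By Theorem 5, $\tau(s)\le17mT^{1-1/\alpha}$. Writing $\lambda=\log T$, we obtain
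$$\frac{\tau(s)}{\tau(r)}\le C\,T\,\alpha\,2^{-(\lambda/\alpha+2\alpha)}.$$
If $\alpha\le4\sqrt\lambda$, the assertion follows from $\lambda/\alpha+2\alpha\ge\sqrt{8\lambda}$. If $\alpha>4\sqrt\lambda$, it follows from $\alpha4^{-\alpha}\le2^{-\alpha}\le2^{-\sqrt{8\lambda}}$. ∎

Theorems 3 and 6 prove (1.4) for every branched matrix, and the same bounds for $\Lambda_0$ when the matrix is also consistently ordered. We remark that the examples require very large $T$, and that we have not tried to optimize the powers of $\log T$. For homogeneous lags and a branched matrix which is not consistently ordered, the order of the worst slowdown remains undetermined between the bounds of Theorems 4 and 6.
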